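# Risk-constrained Markov Decision Processes: An Elementary Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—The offline algorithm of Borkar and Jain for finite-horizon Markov decision processes with a Conditional Value-at-Risk (CVaR) constraint nests two scalar iterations. We analyze both with one elementary fact about real sequences. The threshold iteration converges if its tail-probability function is continuous; a Lipschitz bound is unnecessary. The multiplier iteration converges under two premises implicit in the original proof: the policies maximize the Lagrangian, and the dual minimum is attained. Feasibility and complementary slackness then hold in the limit for the averaged CVaR values, and for the values themselves if the dual function is differentiable at the limiting multiplier. Examples show that the original, unqualified statement about the multiplier iteration is false.

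**Index Terms**—Constrained Markov decision processes; Conditional Value-at-Risk; Scalar iterations.

## I. INTRODUCTION

Constrained Markov decision processes (MDPs) are well understood when the constraints are expectations [2]. A bound on CVaR, the mean of the worst $\alpha$-fraction of outcomes, is harder to handle because the threshold at which that fraction begins, the Value-at-Risk (VaR), moves with the policy. An insurer who limits the expected payout in catastrophic years faces such a constraint.

Borkar and Jain [1] attack this problem by placing dynamic programming inside two loops. One adjusts a threshold $\beta$ and the other a Lagrange multiplier $\lambda$. Their main result has two parts.

- The tail probability tends to $\alpha$, provided it is a Lipschitz function of $\beta$ [1, Lemma 2]. The proof uses the o.d.e. method of stochastic approximation.
- The multipliers and the CVaR values converge, and their limits satisfy feasibility and complementary slackness [1, Lemma 3]. The proof uses an envelope theorem and the convergence theorem for subgradient descent.

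We replace all three tools by one observation: a real sequence with vanishing steps can oscillate only if its upward steps and its downward steps both start densely in some interval. Neither loop allows this.

Theorem 1 proves the first part in full, assuming only continuity. The second part cannot be proved as printed, because it is false even for strictly feasible problems satisfying the Lipschitz assumption (Proposition 1). Theorem 2 is the corrected statement. Like the argument in [1], it assumes that the policies maximize the Lagrangian and that the dual function attains its minimum. It gives convergence of the multipliers, and the two optimality conditions for weighted averages of the CVaR values. The full conclusion of [1] follows whenever those values converge, as they do if the dual function is differentiable at the limiting multiplier.

**Literature overview of scalar iterations and CVaR-constrained MDPs**

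The crossing argument is adapted from the theory of Mann iterations of continuous maps of an interval; see Franks and Marzec [3] and Borwein and Borwein [4]. We state it without reference to a map, so that it also covers the discontinuous multiplier update. Averaging with stepsize weights is a standard way to recover primal information from dual iterations; see Larsson, Patriksson and Strömberg [5].

Much later work on CVaR in MDPs starts from the minimization formula of Rockafellar and Uryasev [6]. This includes dynamic programming on an augmented state [7], policy gradient methods [8], and reductions to expectation constraints at a fixed threshold [9], [10]. Those papers study different algorithms, and we know of no independent proof for that of [1]. All our comments on [1] concern the conference version.

Section II fixes the model and Section III proves the crossing lemma. Section IV contains the convergence proof and the counterexamples. Section V, which that proof does not use, treats a variant that needs only feasibility but allows a small constraint violation. Section VI concludes.

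## II. PROBLEM FORMULATION

The state and control spaces $\mathcal X,\mathcal U$ are compact metric. The reward $r(x,u)$, the cost $c(x,u)$ and the kernel $p(dx'|x,u)$ are continuous. Fix an initial state, a horizon $T$ and a level $\alpha\in(0,1)$. The accumulated cost is

$$Y_0=0,\qquad Y_{t+1}=Y_t+c(X_t,u_t)+\xi_{t+1},\qquad Y:=Y_{T+1}. \tag{1}$$

The exogenous noise $\{\xi_t\}$ is i.i.d., with mean zero and a strictly positive density $\phi$. Policies may use the history and may randomize, including by a draw at time $0$.

Under any policy $\pi$, the last noise term gives $Y$ a positive density. Hence a unique $\beta_\pi$, the VaR, satisfies $P_\pi(Y>\beta_\pi)=\alpha$. Put

$$R(\pi)=\mathbb E_\pi\sum_{t=0}^T r(X_t,u_t),\qquad \Xi(\pi)=\mathbb E_\pi[Y\mid Y>\beta_\pi].$$

Given a bound $C$, the value of the problem rMDP and its dual function are

$$v=\sup\{R(\pi):\Xi(\pi)\le C\},\qquad G(\lambda)=\sup_\pi\big[R(\pi)+\lambda(C-\Xi(\pi))\big],\quad\lambda\in\mathbb R. \tag{2}$$

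Clearly $G(\lambda)\ge v$ for $\lambda\ge0$.

## III. PRELIMINARIES

Let $N=\xi_1+\dots+\xi_{T+1}$ and $K=(T+1)\max|c|$. Since $|Y-N|\le K$, every policy satisfies

$$P(N>\beta+K)\le P_\pi(Y>\beta)\le P(N>\beta-K) \tag{3}$$

and $|\Xi(\pi)|\le(K+\mathbb E|N|)/\alpha$. Thus $R$ and $\Xi$ are bounded, so $G$ is finite and Lipschitz.

For a real sequence $\{x_n\}$, call $x_n$ a *rise point* if $x_{n+1}>x_n$, and a *fall point* if $x_{n+1}<x_n$.

**Lemma 1:** Suppose that $x_{n+1}-x_n\to0$, and that each rise point is an endpoint of a nonempty open interval containing no fall point. Then $x_n$ converges in $[-\infty,\infty]$.

*Proof:* Otherwise $I=(\liminf x_n,\limsup x_n)$ is nonempty. For any $a<b$ in $I$, the sequence travels from below $a$ to above $b$ and back infinitely often. Once its steps are shorter than $b-a$, each upward passage has a rise point in $(a,b)$, and each downward passage has a fall point there. So both kinds of point are dense in $I$, contrary to the hypothesis. ∎

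## IV. THE OFFLINE ITERATIVE ALGORITHM AND ITS CONVERGENCE

Let $\gamma_n,\eta_m$ be positive stepsizes that tend to zero, with $\sum\gamma_n=\sum\eta_m=\infty$. Let $\pi(\lambda,\beta)$ be the policy obtained by dynamic programming on the state $(x,y)$, with running reward $r$, terminal reward $\lambda(C-y\mathbf 1\{y>\beta\}/\alpha)$ and any fixed choice of maximizers. Write

$$h_\lambda(\beta)=P_{\pi(\lambda,\beta)}(Y>\beta).$$

**Algorithm 1 (iRMDP [1]).** Choose $\lambda_1\ge0$. For $m=1,2,\dots$:

1) With $\lambda=\lambda_m$ and any $\beta_1$, iterate to convergence
$$\beta_{n+1}=\beta_n+\gamma_n\big(h_\lambda(\beta_n)-\alpha\big). \tag{4}$$

2) With $\beta^*$ the limit, set $\pi_m=\pi(\lambda_m,\beta^*)$ and $Q_m=\Xi(\pi_m)$.

3) Update
$$\lambda_{m+1}=\big(\lambda_m+\eta_m(Q_m-C)\big)^+. \tag{5}$$

**Remarks.** (1) In [1], $h_\lambda(\beta_n)$ is written $V_0^n(z_0)$ and $Q_m$ is written $Q_0^m(z_0)$. Update (4) is the one described in Remark (2) of [1] and displayed in its Algorithm 2.

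(2) We take $Q_m$ to be the CVaR of the current policy, as Remark (1) of [1] specifies. It can be computed by policy evaluation with terminal value $y\mathbf 1\{y>\beta^*\}/\alpha$. Neither [1, Lemma 1] nor separability of $c$ is needed.

**Convergence Analysis:** We begin with the threshold.

**Theorem 1:** Fix $\lambda$ and suppose that $h=h_\lambda$ is continuous. Then the iterates (4) have a finite limit, and $h(\beta_n)\to\alpha$.

*Proof:* The steps have length at most $\gamma_n$. At a rise point $h>\alpha$. This inequality persists on a neighborhood, which therefore contains no fall point. By Lemma 1, $\beta_n\to\beta^*\in[-\infty,\infty]$.

By (3), $h$ extends continuously with $h(-\infty)=1$ and $h(\infty)=0$. If $h(\beta^*)>\alpha$, then $\sum\gamma_n=\infty$ forces $\beta^*=\infty$, where $h=0$. If $h(\beta^*)<\alpha$, it forces $\beta^*=-\infty$, where $h=1$. Both are contradictions, so $h(\beta^*)=\alpha$ and $\beta^*$ is finite. ∎

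The proof of [1, Lemma 3] treats the current policy as a maximizer in the definition of $G$, and treats (5) as descent to a minimizer of $G$. We state these premises explicitly.

**(A1)** For every $m$, $\;G(\lambda_m)=R(\pi_m)+\lambda_m(C-Q_m)$.

**(A2)** $G$ attains its minimum over $[0,\infty)$.

Condition (A2) holds if some policy has $\Xi(\pi)<C$, since then $G(\lambda)\to\infty$ as $\lambda\to\infty$. Define the bounded sequence of averages

$$\bar Q_m=\frac{\sum_{k\le m}\eta_kQ_k}{\sum_{k\le m}\eta_k}.$$

**Theorem 2:** Let $\lambda_m$ follow (5) with $Q_m=\Xi(\pi_m)$, where the $\pi_m$ are any policies satisfying (A1). Assume (A2). Then $\lambda_m$ converges to a minimizer $\lambda^*$ of $G$ on $[0,\infty)$, and every limit point $Q^*$ of $\bar Q_m$ satisfies

$$Q^*\le C,\qquad \lambda^*(C-Q^*)=0. \tag{6}$$

In particular, $\lim Q_m$ satisfies (6) whenever it exists. It does exist if $G$, as a function on $\mathbb R$, is differentiable at $\lambda^*$.

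*Proof:* By (2) and (A1), for every real $\lambda$,

$$G(\lambda)\ge G(\lambda_m)+(\lambda-\lambda_m)(C-Q_m). \tag{7}$$

Taking $\lambda$ to be a minimizer $\mu$ from (A2) gives $(\mu-\lambda_m)(Q_m-C)\ge0$. So all rise points lie in $[0,\mu]$ and all fall points in $[\mu,\infty)$. The steps vanish because $Q_m$ is bounded. By Lemma 1, $\lambda_m\to\lambda^*$, and $\lambda^*$ is finite because no rise point exceeds $\mu$.

By (5), $\eta_k(Q_k-C)\le\lambda_{k+1}-\lambda_k$, with equality whenever $\lambda_{k+1}>0$. Hence the sums $\sum_{k\le m}\eta_k(Q_k-C)$ are bounded above, and they converge if $\lambda^*>0$. Dividing by $\sum_{k\le m}\eta_k\to\infty$ gives (6).

Replacing $\lambda_m$ by $\lambda^*$ in (7) introduces an error that tends to zero, and so does its weighted average. Thus every limit point $q$ of $Q_m$ or of $\bar Q_m$ satisfies

$$G(\lambda)\ge G(\lambda^*)+(\lambda-\lambda^*)(C-q),\qquad\lambda\in\mathbb R.$$

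With $q=Q^*$, this and (6) give $G(\lambda)\ge G(\lambda^*)$ for $\lambda\ge0$. If $G'(\lambda^*)$ exists, the same inequality forces $q=C-G'(\lambda^*)$, so $Q_m$ converges. ∎

This completes the convergence proof.

**Remarks.** (3) By (A1), $R(\pi_m)=G(\lambda^*)-\lambda^*(C-Q_m)+o(1)$. By (6), the $\eta$-weighted averages of the rewards therefore tend to $G(\lambda^*)\ge v$. If $Q_m$ converges, the rewards themselves have this limit.

(4) The last two paragraphs of the proof use (A2) only through the convergence of $\lambda_m$. So, given (A1), condition (A2) is also necessary for $\lambda_m$ to have a finite limit.

**Necessity of the Correction:** Lemma 3 of [1] asserts, with conditions only on the stepsizes, that $\lambda_m$ and $Q_m$ both converge and that their limits satisfy (6). Each convergence claim can fail.

**Proposition 1:** There are strictly feasible problems, with separable cost and with $h_\lambda$ Lipschitz for every $\lambda\ge0$, on which Algorithm 1 behaves as follows for all admissible stepsizes.

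(a) In one problem, $\lambda_m\to\infty$ from every $\lambda_1>0$. Thus (A1) cannot be dropped from Theorem 2.

(b) In another, for a suitable choice of maximizer at $\lambda=0$, (A1) and (A2) hold but $Q_m$ does not converge.

*Proof:* Take one state, $T=0$, $\mathcal U=[a,a+1]$, $r=0$, $c(u)=u$ and $\alpha=1/2$. Let the noise be logistic, with tail $S(s)=P(\xi>s)=1/(1+e^s)$. Control $u$ has VaR $u$ and CVaR $u+\kappa$, where $\kappa=\mathbb E[\xi\mid\xi>0]$. Set $C=a+\kappa+1/2$, so that control $a$ is strictly feasible.

At $\lambda=0$ every control is a maximizer. Choose $a+1$, so that $h_0(\beta)=S(\beta-a-1)$ is Lipschitz.

For $\lambda>0$, dynamic programming minimizes $\mathbb E[(u+\xi)\mathbf 1\{u+\xi>\beta\}]$. Its derivative in $u$ is

$$S(\beta-u)+\beta\phi(\beta-u)=\phi(\beta-u)\,\big(1+\beta+e^{u-\beta}\big).$$

The last factor increases strictly with $u$. So the unique minimizer $u(\beta)$ is $a$ if $\beta\ge-1$, and otherwise is the point of $\mathcal U$ nearest to $\beta+\log(-1-\beta)$. This last expression is smooth on $(-\infty,-1)$ and tends to $-\infty$ at both ends. Hence $u(\cdot)$ is Lipschitz, and so is $h_\lambda(\beta)=S(\beta-u(\beta))$. By Theorem 1, (4) converges to a solution of $u(\beta)=\beta$, which must lie in $\mathcal U$.

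(a) Let $a=-4$. On $\mathcal U=[-4,-3]$ we have $\log(-1-\beta)>0$, so the only solution is $\beta=-3$. Thus $Q_m=C+1/2$ whenever $\lambda_m>0$, and $\lambda_m\to\infty$.

(b) Let $a=0$. The only solution is $\beta=0$. Control $0$ minimizes CVaR over all policies, since $Y\ge\xi_1$, so (A1) holds. Now $Q_m=C-1/2$ if $\lambda_m>0$, and $Q_m=C+1/2$ if $\lambda_m=0$. Because $\sum\eta_m=\infty$, the multiplier returns to $0$ infinitely often, and it leaves at once each time. So $Q_m$ takes both values infinitely often. ∎

## V. A VARIANT FOR ARBITRARY FEASIBLE RMDPs

Two limitations of Algorithm 1 remain. It does not guarantee (A1), and $\bar Q_m$ need not be the CVaR of the corresponding mixture of policies. Both disappear under the known fixed-threshold reduction [6]–[10], to which the same proof applies. Put

$$H_\beta(\pi)=\beta+\mathbb E_\pi(Y-\beta)^+/\alpha.$$

Its derivative in $\beta$ is $1-P_\pi(Y>\beta)/\alpha$. This is increasing, is at most $1$, and vanishes at $\beta_\pi$, where $H_{\beta_\pi}(\pi)=\Xi(\pi)$. Consequently

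$$\Xi(\pi)\le H_\beta(\pi)\ \text{ for all }\beta,\qquad H_\beta(\pi)\le\Xi(\pi)+\beta-\beta_\pi\ \text{ for }\beta\ge\beta_\pi. \tag{8}$$

Fix $\varepsilon>0$. By (3), every $\beta_\pi$ lies within $K$ of the VaR of $N$. So there is a finite grid $B$ of mesh $\varepsilon$ that meets $[\beta_\pi,\beta_\pi+\varepsilon)$ for every $\pi$.

**Algorithm 2.**

1) For each $\beta\in B$, run (5) with $C+\varepsilon$ in place of $C$ and with $Q_m=H_\beta(\pi_m^\beta)$. Here $\pi_m^\beta$ is obtained by dynamic programming with running reward $r$ and terminal reward $-\lambda_m(y-\beta)^+/\alpha$.

2) Let $\bar\pi_m^\beta$ draw $k\le m$ at time $0$, with probability proportional to $\eta_k$, and then follow $\pi_k^\beta$.

3) Among the $\bar\pi_m^\beta$ with $H_\beta(\bar\pi_m^\beta)\le C+2\varepsilon$, output one of largest reward. Call it $\hat\pi_m$.

**Proposition 2:** If rMDP is feasible, then $\hat\pi_m$ exists for all large $m$, and

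$$\Xi(\hat\pi_m)\le C+2\varepsilon,\qquad \liminf_m R(\hat\pi_m)\ge v.$$

*Proof:* The CVaR bound follows from (8) and step 3. Fix any feasible $\pi$. By (8), some $\beta\in B$ has $H_\beta(\pi)<C+\varepsilon$.

Theorem 2 and Remark (3) used no property of $\Xi$ except boundedness, so they apply with $(H_\beta,C+\varepsilon)$ in place of $(\Xi,C)$. Now (A1) holds because dynamic programming maximizes $R-\lambda_mH_\beta$ exactly. Condition (A2) holds because $\pi$ is strictly feasible for the new constraint.

Both $R$ and $H_\beta$ are expectations, so their values at $\bar\pi_m^\beta$ are the weighted averages of their values at the $\pi_k^\beta$. Hence

$$\limsup_m H_\beta(\bar\pi_m^\beta)\le C+\varepsilon,\qquad \lim_m R(\bar\pi_m^\beta)\ge R(\pi).$$

Thus $\bar\pi_m^\beta$ is a candidate in step 3 for all large $m$, and $\liminf R(\hat\pi_m)\ge R(\pi)$. Take the supremum over feasible $\pi$. ∎

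## VI. DISCUSSION AND FURTHER WORK

Both loops of Algorithm 1 move on the real line, and its order does the work of the o.d.e. and subgradient theories. Continuity of $h_\lambda$ prevents the threshold from oscillating, and (A1)–(A2) do the same for the multiplier. The stepsizes need not be monotone or square-summable, and the existence of an optimal policy is never used.

We have treated only the nested offline algorithm. The concurrent and online versions sketched in [1] require further arguments. It would also be useful to have checkable conditions on the model under which Algorithm 1 itself satisfies (A1).
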